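\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Mom}{\mathrm{Mom}}
\newcommand{\Solve}{\mathrm{Solve}}

\title{ON THE TRADEOFF BETWEEN STORED VECTORS AND INEXACT HESSIAN PRODUCTS ON QUADRATIC PROBLEMS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With exact Hessian-vector products, the conjugate gradient method minimizes a strictly convex quadratic function of $n$ variables in $n$ steps using a few stored vectors. We determine what remains of this property when the products have worst-case relative error $\delta$ and $m$ vectors may be stored. The methods considered form exact linear combinations of the initial gradient and the computed products. Their scalars may be random and are not counted as storage. Let $\kappa$ bound the condition number, and let
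\[
\zeta=\min\Bigl\{\sqrt{\tfrac{n\log\kappa}{m\log(1/\delta)}},\ \log\kappa\Bigr\}.
\]
We show that the optimal worst-case expected number of products lies between $C^{-1}ne^{\zeta/C}$ and $Cne^{C\zeta}$ for an absolute constant $C$. This holds for $\kappa\ge n^3$, $\delta\le\kappa^{-C}$, $C\log\kappa\le m\le n$ and any relative accuracy between $1/\kappa$ and $1/2$.

The main contribution is the method that attains the upper bound. It uses one set of saved columns for all scales of the spectrum, and it updates them by mixing in the residuals that it fails to reduce. When $\kappa$ and $1/\delta$ are in addition polynomial in $n$, it follows that $n^{1+o(1)}$ products suffice if and only if $m$ grows faster than $n/\log^2n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

We consider the problem
\begin{equation}\label{qp}
\min_{x\in\mathbb R^n}\ q(x)=\tfrac12x^THx+c^Tx,\tag{QP}
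\end{equation}
where $H$ is symmetric and scaled so that $\kappa^{-1}I\preceq H\preceq I$. The solution is $x^*=-H^{-1}c$. The Hessian is reached only through products $Hv$, and one such product gives a gradient.

If the products are exact, memory plays almost no role. The \emph{conjugate gradient method}, henceforth CG, stores a few vectors, while a \emph{quasi-Newton method}, henceforth QN, stores a matrix. For the Broyden family with exact linesearch, the two produce the same iterates and terminate within $n$ steps. Forsgren and Odland \cite{FO15} identified the properties of the update that cause this. They closed their paper by asking whether a limited-memory method could select its columns by a better principle than age, and by warning that the equivalence is tied to exact arithmetic.

We treat these two points as one question: if a method may store $m$ vectors and each product has relative error $\delta$, how many products are needed, and what should be stored? For methods that work with linear combinations of $c$ and the computed products, and for worst-case errors, the answer is
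\begin{equation}\label{law}
\Theta(n)\cdot\exp\Biggl(\Theta\Biggl(\sqrt{\frac{n\log\kappa}{m\log(1/\delta)}}\Biggr)\Biggr),
\end{equation}
until the exponent reaches the order of $\log\kappa$. We prove this for $\kappa\ge n^3$, $\delta\le\kappa^{-C}$, $C\log\kappa\le m\le n$ and relative accuracy between $1/\kappa$ and $1/2$. Most of the work lies in constructing a method that attains \eqref{law}.

Section~\ref{sec:background} defines the class of methods and reviews earlier work. Section~\ref{sec:results} contains the method, its analysis and the matching lower bound. Section~\ref{sec:conclusions} discusses what remains open.

\section{Background}\label{sec:background}

Norms are Euclidean, $\|x\|_H^2=x^THx$, and logarithms are natural. The letter $C$ and the notation $O(\cdot)$ refer to absolute constants. A vector $x$ has \emph{accuracy} $\varepsilon$ if $\|x-x^*\|_H\le\varepsilon\|x^*\|_H$.

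\begin{definition}\label{def:method}
A \emph{method with memory $m$} keeps a list of at most $m$ vectors, which initially contains only $c$. It may delete a vector, append a linear combination of vectors on the list, or append a \emph{product}
\[
Hv+e,\qquad \|e\|\le\delta\|v\|,
\]
where $v$ is on the list. Its output is a vector on the list. Its decisions and coefficients may depend on $n,m,\kappa,\delta,\varepsilon$, on random numbers, and on all inner products of vectors that have been on the list at the same time. Each error $e$ may be chosen with knowledge of everything that has happened so far.
\end{definition}

The products are thus the only inexact operations, and only vectors are counted as memory.

\subsection{Conjugate gradient method}

CG \cite{HS52} has constant memory, and with exact products its $k$th iterate minimizes $q$ over $\operatorname{span}\{c,Hc,\dots,H^{k-1}c\}$. Greenbaum \cite{G89} showed that slightly perturbed CG behaves like exact CG on a larger matrix, whose eigenvalues lie in small intervals around those of $H$. The bound of order $\sqrt\kappa\log(1/\varepsilon)$ on the number of steps survives, but finite termination does not. Musco, Musco and Sidford \cite{MMS18} found spectra with $O(\log\kappa\log(1/\delta))$ points for which a residual polynomial that is small on such intervals must have degree $\kappa^{\Omega(1)}$. They pointed out that this is not yet a lower bound for algorithms. The precision that CG needs in order to finish in $n$ steps is asked for in \cite[Problem 2.17]{Simons26}, and a sufficient precision is given in \cite{Sinha26}.

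\subsection{Quasi-Newton methods}

In QN the search direction solves $B_kp_k=-\nabla q(x_k)$. If $B_0=I$ and the updates come from the Broyden family, then $B_k-I$ is built from the gradients seen so far. A limited-memory method keeps only some of this information, usually the most recent part \cite{Nocedal80}. All such methods satisfy Definition~\ref{def:method}, whatever rule is used to keep or combine columns. So does the Lanczos method with any form of reorthogonalization.

Conditions under which QN reproduces CG in exact arithmetic are given in \cite{Nazareth79,KON98,FO15,FO18}. Ek and Forsgren \cite{EF21} construct limited-memory methods with this property. In their experiments the full BFGS method is insensitive to rounding errors while CG is not, and the behavior of a limited-memory method depends markedly on which columns it saves.

\subsection{Background results}

With memory of order $n$, full reorthogonalization restores termination in $n$ steps when $\delta$ is a sufficiently high power of $\varepsilon/(n\kappa)$. For smaller $m$, an $n$-dimensional space can be represented by $m$ vectors and polynomials in $H$ of degree about $n/m$. This idea underlies the block Krylov solvers of Eberly et al.\ \cite{EGGSV07} and Peng and Vempala \cite{PV21}, and the short representations of Neuenhofen and Gro\ss\ \cite{NG16}. Such polynomials can amplify errors by $\kappa^{\Theta(n/m)}$, so that a direct use of the idea calls for
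\begin{equation}\label{direct}
m\log(1/\delta)\gtrsim n\log\kappa .
\end{equation}
Kelner \cite{Kelner26} bounds a different resource, the number of bit operations for a sparse system.

Lower bounds on the number of exact products with unlimited memory are given in \cite{Nem92,DEM26}. They cannot exceed $n$. The memory lower bounds of \cite{MSSV22,MNS26} apply to arbitrary algorithms, but concern general convex functions.

In Theorem~\ref{thm:upper} we show that the requirement \eqref{direct} can be weakened by a factor $J^2$, at the price of a factor $C^J$ in the number of products and $O(J)$ extra vectors. Theorem~\ref{thm:main} shows that this rate of exchange is optimal in the range stated in Section~\ref{sec:intro}.

Several tools are borrowed. Chains of shifted matrices are used for preconditioning in \cite{KLMMS17}, and a recursion whose cost is exponential in the number of scales appears in \cite{BSLS22}. We also use iterative refinement \cite{Wilkinson63}, the index structure of Fenwick \cite{Fenwick94}, and a logarithmic determinant as a measure of progress, which is familiar in QN from \cite{BN89}. The lower bound combines a resisting oracle as in \cite{Nem92}, the enlarged matrix of \cite{G89}, and clusters on geometric scales as in \cite{MMS18}.

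\section{Results}\label{sec:results}

The method passes from $I$ to $H$ through $O(J)$ intermediate matrices. Consecutive matrices have relative condition number about $\kappa^{O(1/J)}$, so polynomials of $J$ times higher degree than in \eqref{direct} can be afforded. A second factor $J$ is gained because the same columns serve all the steps. There are two difficulties. The errors must not accumulate along the chain, and columns that are good for all steps must be found at small cost. These are resolved in Sections~\ref{sec:errors} and~\ref{sec:columns}.

In Sections~\ref{sec:chain}--\ref{sec:columns}, $m$ is the number of saved columns, and the total memory will be $m+O(J)$. Fix $0<\varepsilon\le1/2$ and integers $1\le m\le n$ and $1\le J\le L$, where
\begin{equation}\label{params}
L=2\log\frac{2n\kappa}{\varepsilon},\qquad
D=\max\Bigl\{J,\Bigl\lceil\frac{520\,n}{mJ}\Bigr\rceil\Bigr\},\qquad
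\beta=\frac{DL}{J},\qquad \Gamma=e^\beta .
\end{equation}
Note that $\beta\ge L\ge J$ and $\Gamma\ge16n^2$. We assume that
\begin{equation}\label{delta}
\delta\le\Gamma^{-R},
\end{equation}
where the integer $R$ is an absolute constant that is fixed in Proposition~\ref{prop:levels}.

\subsection{A chain of matrices from $I$ to $H$}\label{sec:chain}

Divide $[0,L]$ into $J$ equal intervals, said to be of generation $0$. An interval of generation $g$ and length at least $2$ may be bisected into two intervals of generation $g+1$. A partition $0=s_0<s_1<\dots<s_N=L$ obtained in this way is \emph{admissible} if, for every $g$, at most $J2^{-g}$ intervals of generation $g$ have been bisected. Let $g_j$ be the generation of $[s_{j-1},s_j]$, and let
\[
\ell_j=s_j-s_{j-1}\ge1,\qquad k_j=2^{g_j}D,\qquad\text{so that}\quad k_j\ell_j=\beta .
\]
In particular $D\le k_j\le\beta$.

\begin{lemma}\label{lem:count}
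There are at most $2^{5J}$ admissible partitions. Each of them satisfies $N\le3J$, $\sum_jg_j\le8J$ and $\sum_jk_j\le4D\beta$.
\end{lemma}

\begin{proof}
At most $2J$ bisections are made. Hence $N\le3J$, and at most $5J$ intervals occur in the process. The partition is determined by stating for each of these, in depth-first order, whether it is bisected. For $g\ge1$ there are at most $4J2^{-g}$ intervals of generation $g$, and there are none if $g>\log_2(L/J)$. Therefore $\sum_jg_j\le4J\sum_gg2^{-g}=8J$ and $\sum_jk_j\le JD(1+4\log_2(L/J))\le4DL$.
\end{proof}

Given an admissible partition, let
\[
W_j=H+e^{-s_j}(I-H),\qquad M_j=e^{-s_j}(I-H)W_j^{-1},\qquad j=0,\dots,N.
\]
These matrices commute, $W_0=I$, $M_0=I-H$ and $0\preceq M_j\preceq I$. For all $i$ and $j$,
\begin{equation}\label{ident}
W_jW_i^{-1}=I-(1-e^{s_i-s_j})M_i,\qquad M_j=e^{s_i-s_j}M_i\,(W_jW_i^{-1})^{-1}.
\end{equation}

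For a polynomial $f$, let $|f|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. A \emph{vector polynomial} is an expression $u(\xi)=\sum_af_a(\xi)z_a$, with polynomials $f_a$ and vectors $z_a$ on the list. Its \emph{size} is $|u|=\sum_a|f_a|\,\|z_a\|$. It is described by scalars and takes no further place on the list.

Let $Q=502\beta$. We say that \emph{level $j$ is available with error $E$} if the following two procedures exist for all degrees $t\le Q$.
\begin{itemize}
\item $\Eval_j(u)$, for $u$ of degree at most $t$, returns $u(M_j)=\sum_af_a(M_j)z_a$ with error at most $E|u|$.
\item $\Mom_j(y,t)$ returns the moments $z^TM_j^iy$, for $0\le i\le t$ and every $z$ on the list, each with error at most $E\|z\|\|y\|$.
\end{itemize}
A call may be \emph{interrupted}, in the way described next, and it then returns nothing.

\subsection{Solving with the saved columns}\label{sec:solve}

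The method keeps a matrix $X$ with $m$ columns $X_1,\dots,X_m$, each of norm at most $2$. For $j=1,\dots,N$ it keeps \emph{table $j$}, which holds the numbers $X_a^TM_{j-1}^iX_{a'}$, $0\le i\le502k_j$, as returned by $\Mom_{j-1}$.

Fix $j\ge1$ and an integer $d=d_j$ with $1\le d\le D$, to be specified in Section~\ref{sec:errors}. Write $M=M_{j-1}$, $k=k_j$, $\rho=e^{-\ell_j}$ and
\[
S=W_jW_{j-1}^{-1}=I-(1-\rho)M .
\]
Then $\rho I\preceq S\preceq I$, $\rho^{-k}=\Gamma$ and $d\le k\le\beta$. We wish to solve $S^dv=y$ using level $j-1$.

Let $Z$ have at most $m$ columns, and let these columns and $y$ have norm at most $2$. With
\[
V=\bigl(Z\ \ MZ\ \cdots\ M^{250k}Z\bigr),\qquad K=S^dV,\qquad\sigma=\Gamma^{-70},
\]
let $f$ minimize $\|y-Kf\|^2+\sigma^2\|f\|^2$. We call the pair $u=Vf$, $r=y-Kf$ the \emph{fit of $y$ by $Z$}. Comparison with $f=0$ and the normal equations $K^Tr=\sigma^2f$ give
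\begin{equation}\label{fit}
\|r\|\le\|y\|,\qquad\sigma\|f\|\le\|y\|,\qquad\|K^Tr\|\le\sigma\|y\| .
\end{equation}
For a unit vector $y$, the procedure $\Solve_j(y)$ has three steps. Other vectors $y$ are handled by scaling.
\begin{enumerate}
\item Compute the fit $(u,r)$ of $y$ by $X$.
\item Compute the fit $(u',r')$ of $r$ by the single column $r$.
\item If $\|r'\|\le\Gamma^{-6}$, return $u+u'$. Otherwise interrupt all active calls and report $r$.
\end{enumerate}

\begin{lemma}\label{lem:solve}
There is an absolute constant $C_1\ge20$ with the following property. Assume that level $j-1$ is available with error $E\le\Gamma^{-C_1}$ and that table $j$ is up to date. Then each fit in $\Solve_j$ can be computed by three calls at level $j-1$ of degree at most $502k$, in such a way that both computed vectors are within $\sigma^2$ of the exact fit for the same data. A vector $v$ returned by $\Solve_j(y)$ satisfies $\|y-S^dv\|\le\Gamma^{-5}\|y\|$.
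\end{lemma}

\begin{proof}
The matrix $K$ has at most $m(250k+1)\le\Gamma^3$ columns. Each entry of $K^TK$ and $K^Ty$ is a combination of moments of degree at most $502k$, with coefficients of absolute sum at most $4^d\le\Gamma^2$. These moments are supplied by table $j$ and one call of $\Mom_{j-1}$. Thus $K^TK$ and $K^Ty$ are known with errors of norm at most $\Gamma^6E$.

Since $\|(\sigma^2I+K^TK)^{-1}\|\le\sigma^{-2}$ and $\|f\|\le2/\sigma$, the computed $f$ has error at most $6\sigma^{-3}\Gamma^6E$, provided that $\Gamma^6E\le\sigma^2/2$. The vectors $u$ and $r$ are then obtained by two calls of $\Eval_{j-1}$, on vector polynomials of size at most $\Gamma^{C}$. Their total errors are at most $\Gamma^CE$, which is at most $\sigma^2$ if $C_1$ is large. Finally, for a unit vector $y$, $\|y-S^d(u+u')\|\le\|r'\|+4\sigma^2\le\Gamma^{-5}$.
\end{proof}

The next lemma shows that an interruption reveals $k$ new directions, all generated by the single vector $r$. The reason is that $r$ is nearly orthogonal to a Krylov subspace of $X$ of high degree, so that the Krylov subspaces of $r$ and $X$ of lower degree are nearly orthogonal to each other. Let
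\begin{equation}\label{Y}
Y_j(Z)=S^dM^k(I-M)^k\bigl(Z\ \ MZ\ \cdots\ M^{k-1}Z\bigr).
\end{equation}

\begin{lemma}\label{lem:fail}
Under the assumptions of Lemma~\ref{lem:solve}, suppose that step 3 of $\Solve_j$ reports $r$. Then $\|r\|\le2$, and
\begin{itemize}
\item[(i)] $\ell_j\ge2$,
\item[(ii)] $\|Y_j(X)^TY_j(r)\|\le\Gamma^{-60}$,
\item[(iii)] $\det\bigl(Y_j(r)^TY_j(r)\bigr)\ge\Gamma^{-30k}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{fit} and Lemma~\ref{lem:solve}, $\|r\|\le2$ and
\begin{equation}\label{orth}
|X_a^TS^dM^ir|\le2\sigma,\qquad 1\le a\le m,\quad 0\le i\le250k .
\end{equation}
The optimality of the fit in step 2 gives, for every polynomial $f$ of degree at most $250k$,
\begin{equation}\label{compare}
\Gamma^{-6}<\|r'\|\le\|r-S^df(M)r\|+\sigma|f|+\sigma^2 .
\end{equation}

(i) Suppose that $\ell_j<2$. Then $1-\rho\le7/8$ and $\Gamma\le e^{2k}$. Let $f$ be the power series of $(1-(1-\rho)\xi)^{-d}$, truncated after degree $250k$. Then $|f|\le\rho^{-d}\le\Gamma$. On $[0,1]$ the remainder of the series is at most
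\[
\sum_{i>250k}\binom{d+i-1}{i}\Bigl(\frac78\Bigr)^i\le\Bigl(\frac{14}{15}\Bigr)^{250k}16^d\le e^{-14k}\le\Gamma^{-7}.
\]
The right-hand side of \eqref{compare} is then at most $2\Gamma^{-7}+\sigma\Gamma+\sigma^2<\Gamma^{-6}$, a contradiction.

(ii) Each entry of $Y_j(X)^TY_j(r)$ has the form $X_a^TS^df(M)r$, where
\[
f(\xi)=(1-(1-\rho)\xi)^d(1-\xi)^{2k}\xi^{2k+i},\qquad 0\le i\le2k-2 .
\]
Here $\deg f\le7k$ and $|f|\le2^{3k}\le\Gamma^3$. By \eqref{orth} the entry is at most $2\Gamma^3\sigma$ in absolute value. There are $mk^2\le\Gamma^4$ entries, so the norm is at most $2\Gamma^5\sigma\le\Gamma^{-60}$.

(iii) Let $p$ be a monic polynomial of degree less than $k$, and let $\psi(\xi)=\xi^k(1-\xi)^kp(\xi)$, of degree $t\le3k$. Move each root of $\psi$ to the nearest point of $[0,1]$, and call the resulting points $\xi_1,\dots,\xi_t$. Then $\prod_i|\xi-\xi_i|\le|\psi(\xi)|$ on $[0,1]$. Put $\omega=1-(1-\rho)\xi$ and $\omega_i=1-(1-\rho)\xi_i\in[\rho,1]$. The polynomial $\chi(\omega)=\prod_i(1-\omega/\omega_i)$ satisfies
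\[
|\chi(\omega)|\le\rho^{-t}|\psi(\xi)|\le\Gamma^3|\psi(\xi)|,\qquad 0\le\xi\le1 .
\]
Let $h$ be the Taylor polynomial of $1/\chi$ at $\omega=0$ of degree $d-1$. Then
\[
|h|\le\rho^{-d}\binom{t+d-1}{d-1}\le\Gamma\,2^{4k}\le\Gamma^4 .
\]
Since $1-\chi h$ is divisible by $\omega^d$, we may write $\chi(\omega)h(\omega)=1-\omega^df(\xi)$ with $\deg f<3k$. Changing the variable from $\omega$ to $\xi$ costs a factor of at most $2^{3k}$, so $|f|\le2^{3k}(2/\rho)^{3k}\Gamma^4\le\Gamma^{12}$. Now \eqref{compare} gives
\[
\Gamma^{-6}<\Gamma^7\|\psi(M)r\|+\sigma\Gamma^{12}+\sigma^2 .
\]
Hence $\|\psi(M)r\|\ge\Gamma^{-14}$ and $\|S^d\psi(M)r\|\ge\Gamma^{-15}$. As $p$ was arbitrary, each column of $Y_j(r)$ has distance at least $\Gamma^{-15}$ from the span of the preceding columns. This proves (iii).
\end{proof}

\subsection{Control of the errors}\label{sec:errors}

If level $j$ were built from level $j-1$ alone, each level would lose a power of $\Gamma$ in accuracy, and a factor $J$ would be lost in the tradeoff. We therefore use level $j-1$ only to compute corrections. The residuals are computed at an earlier level, and the degree is lowered according to the distance to that level.

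For $j\ge1$, let $2^{\nu(j)}$ be the largest power of two that divides $j$, and let
\[
\pi(j)=j-2^{\nu(j)},\qquad d_j=\lceil D4^{-\nu(j)}\rceil,\qquad\Delta_j=s_j-s_{\pi(j)},\qquad\gamma_j=e^{d_j\Delta_j}.
\]
Since $1\le\Delta_j\le2^{\nu(j)}L/J$, we have
\begin{equation}\label{gamma}
d_j\Delta_j\le2^{-\nu(j)}\beta+\Delta_j,\qquad 2^{d_j}\le\gamma_j\le\Gamma^2 .
\end{equation}

\begin{proposition}\label{prop:levels}
Let the absolute constant $R$ in \eqref{delta} be sufficiently large, and let tables $1,\dots,j$ be up to date. Then level $j$ is available with error $\Gamma^{-C_1}$. A call of degree $t$ uses at most $C^J(D+t)$ products and $O(J)$ additional vectors. It can be interrupted only by step 3 of $\Solve_i$ for some $i\le j$, and Lemma~\ref{lem:fail} then applies.
\end{proposition}

\begin{proof}
Define $E_0=2Q\Gamma^{-R}$ and $E_j=18Q\gamma_j^3E_{\pi(j)}$. The sequence $j,\pi(j),\pi(\pi(j)),\dots$ reaches $0$ in at most $\log_2(2N)\le\log_2(6\beta)$ steps. Along it the values of $\nu$ are distinct, and the values of $\Delta$ sum to $s_j\le\beta$. By \eqref{gamma}, the product of the corresponding $\gamma$'s is at most $\Gamma^3$. Hence
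\[
E_j\le(18Q)^{1+\log_2(6\beta)}\,\Gamma^{9-R}\le\Gamma^{C-R},
\]
with $C$ independent of $R$. Fix $R$ so that $E_j\le\Gamma^{-C_1}$ for all $j$. We show by induction that level $j$ is available with error $E_j$.

At level $0$, a multiplication by $M_0=I-H$ is one product. We use Horner's rule for $\Eval_0$ and repeated multiplication for $\Mom_0$. Since $\|M_0\|\le1$, both have error at most $2t\delta\le E_0$, and both use $t$ products.

Now let $j\ge1$. We drop the index $j$ from $\pi,d,\Delta,\gamma$, and write $E=E_\pi$ and
\[
A=W_jW_\pi^{-1}=I-(1-e^{-\Delta})M_\pi,\qquad\|A\|\le1,\qquad\|A^{-d}\|\le\gamma .
\]

\emph{A rough inverse.} We have $A^{-d}=S^{-d}(W_\pi W_{j-1}^{-1})^d$. By \eqref{ident}, the last factor is a polynomial in $M_{j-1}$ of degree at most $d$, whose coefficients have absolute sum at most $\gamma\le\Gamma^2$. Given $z$, apply this polynomial by $\Eval_{j-1}$ and pass the result to $\Solve_j$. By Lemma~\ref{lem:solve} and $\|S^{-d}\|\le\Gamma$, the returned vector $v$ satisfies
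\begin{equation}\label{rough}
\|v-A^{-d}z\|\le\Gamma\bigl(\Gamma^2E_{j-1}+2\Gamma^{-3}\bigr)\|z\|\le\Gamma^{-1}\|z\| .
\end{equation}

\emph{An accurate inverse.} To compute $w^*=A^{-d}y$, start from $w=0$ and repeat the following $R$ times. Compute $z\approx y-A^dw$ by $\Eval_\pi$, find $v$ as in \eqref{rough}, and replace $w$ by $w^+=w+v$.

Suppose that $\|w-w^*\|\le\gamma\|y\|$, which is true initially. The vector polynomial that defines $z$ then has size at most $\|y\|+2^d\|w\|\le3\gamma^2\|y\|$. Thus $z$ is within $3\gamma^2E\|y\|$ of $A^d(w^*-w)$, and \eqref{rough} gives
\[
\|w^+-w^*\|\le\Gamma^{-1}\|w-w^*\|+4\gamma^3E\|y\| .
\]
The supposition is therefore preserved. Since $\Gamma^{-R}\le E$, the final $w$ satisfies
\begin{equation}\label{accurate}
\|w-A^{-d}y\|\le5\gamma^3E\|y\| .
\end{equation}

\emph{Degree at most $d$.} By \eqref{ident}, for $0\le i\le d$,
\[
M_j^i=A^{-d}\phi_i(M_\pi),\qquad\phi_i(\xi)=(e^{-\Delta}\xi)^i\bigl(1-(1-e^{-\Delta})\xi\bigr)^{d-i},
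\]
where $|\phi_i|\le2^d\le\gamma$ and $\|\phi_i(M_\pi)\|\le1$. For $\Eval_j(u)$, replace each power $\xi^i$ in $u$ by $\phi_i(\xi)$, call $\Eval_\pi$, and apply the accurate inverse. The error is at most
\[
\gamma^2E|u|+5\gamma^3E(1+\gamma E)|u|\le6\gamma^3E|u| .
\]
For $\Mom_j(y,d)$, compute $w$ as in \eqref{accurate} and obtain $z^T\phi_i(M_\pi)w$ from $\Mom_\pi(w,d)$. The error is at most $(5\gamma^3+2\gamma^2)E\|z\|\|y\|\le6\gamma^3E\|z\|\|y\|$.

\emph{Degree $t\le Q$.} For $\Eval_j$, use Horner's rule in $M_j^d$. This makes $\lceil t/d\rceil\le Q$ calls of degree at most $d$, each on a vector polynomial of size at most $3|u|$. Errors are not amplified, since $\|M_j\|\le1$. For $\Mom_j$, generate $y,M_j^dy,M_j^{2d}y,\dots$ one at a time by $\Eval_j$, and take the moments of degree at most $d$ of each. In both cases the error is at most $18Q\gamma^3E=E_j$. This completes the induction.

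\emph{Cost.} Let $\Pi_j$ be such that every call of degree $t\ge1$ at a level $i\le j$ uses at most $\lceil t/D\rceil\Pi_j$ products. We may take $\Pi_0=D$. By Lemma~\ref{lem:solve}, a call of degree at most $d_j$ at level $j$ makes $O(1)$ calls of degree at most $502k_j$ at lower levels. Moreover, $\lceil t/d_j\rceil\le4^{\nu(j)}\lceil t/D\rceil$. Hence we may take
\[
\Pi_j=C\,4^{\nu(j)}2^{g_j}\,\Pi_{j-1}.
\]
Since $\sum_{j\le N}\nu(j)\le N$, Lemma~\ref{lem:count} gives $\Pi_N\le C^JD$. At any time $O(1)$ calls are active at each level, and each of them holds $O(1)$ vectors.
\end{proof}

\subsection{Choosing the columns to save}\label{sec:columns}

The columns are changed only when a vector $r$ is reported. We then draw $a\in\{1,\dots,m\}$ and $\tau\in[0,1]$, uniformly and independently, and make the update
\begin{equation}\label{update}
X_a\leftarrow(1-\tau)X_a+\tau r .
\end{equation}
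The norms of the columns remain at most $2$.

The method consists of \emph{trials}. A trial begins by drawing an admissible partition uniformly at random and setting $X$ and all tables to zero. It then proceeds as follows.
\begin{itemize}
\item[(a)] Bring tables $1,\dots,N$ up to date, in this order. Table $j$ needs one call $\Mom_{j-1}(X_a,502k_j)$ for each column $X_a$ that has changed since it was last entered in that table.
\item[(b)] Compute $v\approx M_Nc$ by $\Eval_N$ and output $x=-c-e^Lv$. If there is a further problem with the same Hessian, repeat (b) with its linear term.
\end{itemize}
If a call is interrupted, we make the update \eqref{update}, delete the work vectors and return to (a). As soon as the number of interruptions in the trial exceeds $80Jn/D$, the trial is abandoned and a new one begins.

An update could destroy what the column contributed at other levels. The next proposition shows that on average this loss is smaller than the gain.

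\begin{proposition}\label{prop:interrupt}
For every $H$ there is an admissible partition for which the expected number of interruptions in a trial is at most $40Jn/D$. This holds for any choice of errors and any sequence of linear terms.
\end{proposition}

\begin{proof}
\emph{The partition.} Let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $H$, and let $\theta_i=\log((1-\lambda_i)/\lambda_i)$, where the value $-\infty$ is allowed. Call an interval of generation $g$ and length $\ell$ \emph{crowded} if more than $m2^gD/8$ of the $\theta_i$ lie within $32\ell$ of its left endpoint. Each $\theta_i$ is counted for at most $65$ intervals of a given generation. The number of crowded intervals of generation $g$ is therefore at most $520n/(m2^gD)\le J2^{-g}$. Bisect crowded intervals of length at least $2$ for as long as there are any. The resulting partition is admissible. By Lemma~\ref{lem:fail}(i), $\Solve_j$ can report a vector only if $[s_{j-1},s_j]$ is not crowded.

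\emph{The potential.} With $Y_j$ from \eqref{Y}, let
\[
\Phi_j(X)=\log\det\bigl(I+\Gamma^{60}Y_j(X)Y_j(X)^T\bigr),\qquad\Phi=\sum_{j=1}^N\Phi_j .
\]
The $i$th eigenvalue of $M_{j-1}$ is $\mu_i=(1+e^{s_{j-1}-\theta_i})^{-1}$, and $\mu_i(1-\mu_i)\le e^{-|\theta_i-s_{j-1}|}$. Hadamard's inequality in an eigenbasis of $H$, together with $4mk_j\le\Gamma^2$, gives
\[
0\le\Phi_j(X)\le\sum_{i=1}^n\log\Bigl(1+\Gamma^{62-2|\theta_i-s_{j-1}|/\ell_j}\Bigr).
\]
Every term is at most $64\beta$, and the terms with $|\theta_i-s_{j-1}|>32\ell_j$ sum to at most $1$. Hence
\begin{equation}\label{phibound}
\Phi\le192Jn\beta,\qquad\text{and}\qquad\Phi_j\le8mk_j\beta+1\quad\text{if $[s_{j-1},s_j]$ is not crowded.}
\end{equation}

\emph{Replacing a column.} Suppose that $\Solve_j$ reports $r$. Let $X_{-a}$ be $X$ without column $a$. The increase of $\log\det$ caused by adding a fixed positive semidefinite matrix is smaller when it is added to a larger matrix. Adding the columns one at a time therefore shows that
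\begin{equation}\label{remove}
\sum_{a=1}^m\bigl(\Phi_j(X)-\Phi_j(X_{-a})\bigr)\le\Phi_j(X).
\end{equation}
Let $U=\Gamma^{30}Y_j(X_{-a})$ and $Y=\Gamma^{30}Y_j(r)$. We have $(I+UU^T)^{-1}\succeq I-UU^T$, and $\|U^TY\|\le1$ by Lemma~\ref{lem:fail}(ii). With Lemma~\ref{lem:fail}(iii), it follows that
\begin{equation}\label{add}
\Phi_j(X_{-a},r)-\Phi_j(X_{-a})=\log\det\bigl(I+Y^T(I+UU^T)^{-1}Y\bigr)\ge\log\det Y^TY\ge30k_j\beta .
\end{equation}
By \eqref{phibound}, \eqref{remove} and \eqref{add}, replacing a random column by $r$ would increase $\Phi_j$ by at least $22k_j\beta-1$ on average.

\emph{Mixing instead of replacing.} For every complex $z$,
\begin{equation}\label{root}
\int_0^1\log|\tau-z|\,d\tau\ge\log\max\{|z|,|1-z|\}-2 .
\end{equation}
Indeed, by symmetry we may assume that the maximum is $\alpha=|z|\ge1/2$, and then $|\tau-z|\ge\alpha|1-\tau/\alpha|$. The integral of $\log|1-\tau/\alpha|$ is at least $-1$ if $\alpha\ge1$, and at least $\alpha\int_0^2\log|1-\xi|\,d\xi=-2\alpha$ otherwise.

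For fixed $a$ and any level $i$, the value of $e^{\Phi_i}$ after \eqref{update} is a positive polynomial in $\tau$ of degree at most $2k_i$, by the determinant identity used in \eqref{add}. Apply \eqref{root} to each of its roots. The mean of $\Phi_i$ over $\tau$ is then at least the larger of its values at $\tau=0$ and $\tau=1$, minus $4k_i$. We use the value at $\tau=1$ for $i=j$, and the value at $\tau=0$ for $i\ne j$. By Lemma~\ref{lem:count}, the expected increase of $\Phi$, conditional on everything before the draw of $a$ and $\tau$, is at least
\[
22k_j\beta-1-4\sum_ik_i\ge22D\beta-1-16D\beta\ge5D\beta .
\]
Let $F$ be the number of interruptions. Summing over $t\ge1$ the expected increase on the event $F\ge t$, and using \eqref{phibound}, we obtain $5D\beta\,\mathbb E F\le192Jn\beta$.
\end{proof}

We can now state the upper bound. Like a quasi-Newton matrix, the saved columns remain useful when the linear term changes.

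\begin{theorem}\label{thm:upper}
There is an absolute constant $C_2$ with the following property. Let $0<\varepsilon\le1/2$ and $L=2\log(2n\kappa/\varepsilon)$, and let $1\le m\le n$ and $1\le J\le L$ be integers such that
\[
\log\frac1\delta\ge C_2L\Bigl(1+\frac{n}{mJ^2}\Bigr).
\]
Then the method above has memory at most $m+C_2J$. For every problem \eqref{qp} and every choice of errors, its output has accuracy $\varepsilon$, and the expected number of products is at most $C_2^Jn$. A sequence of $P$ problems with the same Hessian, presented one at a time, takes at most $C_2^J(n+Pn/m)$ products in expectation.
\end{theorem}

\begin{proof}
Since $\beta\le L(1+520n/(mJ^2))$, the hypothesis gives \eqref{delta} if $C_2\ge520R$. The bound on the memory follows from Proposition~\ref{prop:levels}. For any admissible partition,
\[
H(-c-e^LM_Nc)+c=e^{-L}(I-H)^2W_N^{-1}c .
\]
As $W_N\succeq H$, the output satisfies $\|Hx+c\|\le(\kappa e^{-L}+e^L\Gamma^{-C_1})\|c\|\le2\kappa e^{-L}\|c\|$. This gives accuracy $\varepsilon$, because $\|x-x^*\|_H\le\sqrt\kappa\|Hx+c\|$ and $\|x^*\|_H\ge\|c\|$.

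A trial draws the partition of Proposition~\ref{prop:interrupt} with probability at least $2^{-5J}$. By Markov's inequality it is then abandoned with probability at most $1/2$. The expected number of trials is thus at most $2^{5J+1}$. Each trial has at most $80Jn/D+1$ interruptions. Each interruption wastes one call in (a) or (b), and gives rise to at most $N$ completed calls in (a). In addition there are $P$ completed calls in (b). All these calls have degree at most $502\cdot2^{8J}D$, so each uses at most $C^JD$ products. The expected total is at most $C^J(n+PD)$, and $D\le J+520n/m$.
\end{proof}

The tables have $O(m^2\sum_jk_j)$ entries. No generation exceeds $1+\log_2J$, so the count in Lemma~\ref{lem:count} bounds this by $O((mn+m^2J^2)\log2J)$. For $J^2=O(n/m)$, which is the case used in Theorem~\ref{thm:main}, the tables are thus larger than $X$ by at most a factor $O(\log2J)$.

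\subsection{A lower bound for every choice of columns}\label{sec:lower}

From here on, $m$ is again the total memory. For distinct positive numbers $\lambda_0,\dots,\lambda_T$, let
\[
w_i=\prod_{l\ne i}\Bigl|1-\frac{\lambda_i}{\lambda_l}\Bigr|^{-1},\qquad\Lambda=\sum_{i=0}^Tw_i .
\]
Thus $w_i$ is the absolute value at zero of the $i$th Lagrange polynomial. The following lemma shows that an eigenvalue of multiplicity $m+1$ can be made to act as an arbitrarily large cluster, because the errors can reuse dimensions that the method has forgotten.

\begin{lemma}\label{lem:sim}
Let $\lambda_0,\dots,\lambda_T\in[1/\kappa,1]$ be distinct. Suppose that their indices are divided into groups $G$ such that $\lambda_i\le(1+\delta)\lambda_l$ for $i,l\in G$, and that $\sum_G\min\{|G|,m+1\}\le n$. Then there are a problem \eqref{qp} and a rule for the errors such that every vector $x$ held by a method with memory $m$ after fewer than $T$ products satisfies
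\[
\|x-x^*\|_H^2\ge(\Lambda^{-2}-\delta)\|x^*\|_H^2 .
\]
\end{lemma}

\begin{proof}
On $\mathbb R^{T+1}$, let $\tilde H=\operatorname{diag}(\lambda_i)$ and $\tilde c_i=(\lambda_iw_i)^{1/2}$. These weights go back to \cite{G79}. Let $\lambda_G$ be the smallest $\lambda_i$ with $i\in G$, and let $\bar H$ be diagonal with the value $\lambda_G$ on $G$. Then $\bar H\preceq\tilde H\preceq(1+\delta)\bar H$. Choose mutually orthogonal subspaces $\mathcal E_G\subseteq\mathbb R^n$ of dimension $\min\{|G|,m+1\}$. Let $H$ equal $\lambda_GI$ on $\mathcal E_G$ and $I$ on the remaining dimensions. A subscript $G$ on a vector denotes its component in $\mathcal E_G$, or its part with indices in $G$. Choose $c\in\bigoplus_G\mathcal E_G$ with $\|c_G\|=\|\tilde c_G\|$.

We keep all vectors in $\bigoplus_G\mathcal E_G$, and we assign a shadow $\tilde z\in\mathbb R^{T+1}$ to every vector $z$ that is on the list or equal to $c$. The invariant is that, for each $G$, there is a linear isometry $U_G$ from the span of the $\tilde z_G$ into $\mathcal E_G$ with $U_G\tilde z_G=z_G$. Linear combinations and deletions preserve it.

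When a product with $v$ is requested, take $\tilde H\tilde v$ as the new shadow. There are now at most $m+1$ shadows, so their $G$-parts span a space of dimension at most $\dim\mathcal E_G$. Each $U_G$ therefore extends to this space. Return $\sum_GU_G(\tilde H\tilde v)_G$. Since $Hv=\sum_GU_G\lambda_G\tilde v_G$, the error has norm $\|(\tilde H-\bar H)\tilde v\|\le\delta\|v\|$, as required.

After fewer than $T$ products, every multiple $\alpha\tilde x$ of a shadow satisfies $\tilde H\alpha\tilde x+\tilde c=p(\tilde H)\tilde c$, with $p(0)=1$ and $\deg p\le T$. Lagrange interpolation and the Cauchy--Schwarz inequality give $1\le\Lambda\sum_iw_ip(\lambda_i)^2$. The squared relative error of $\alpha\tilde x$ in the problem $(\tilde H,\tilde c)$ equals $\Lambda^{-1}\sum_iw_ip(\lambda_i)^2$, and is thus at least $\Lambda^{-2}$. Minimizing over $\alpha$, we obtain
\[
(\tilde c^T\tilde x)^2\le(1-\Lambda^{-2})(\tilde x^T\tilde H\tilde x)(\tilde c^T\tilde H^{-1}\tilde c).
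\]
By the invariant, $c^Tx=\tilde c^T\tilde x$, $x^THx=\tilde x^T\bar H\tilde x$ and $c^TH^{-1}c=\tilde c^T\bar H^{-1}\tilde c$. Hence $(c^Tx)^2\le(1-\Lambda^{-2})(1+\delta)\|x\|_H^2\|x^*\|_H^2$, which implies the claim.
\end{proof}

It remains to find many points that form few groups and have $\Lambda$ bounded. We obtain them by spreading the Chebyshev points apart and then contracting them in groups.

\begin{proposition}\label{prop:lower}
Let $J\ge0$ be an integer, $n\ge\max\{4,2(m+1)J\}$, $0<\delta\le1/10$ and $T=2^J\lfloor n/2\rfloor-1$. Suppose that
\begin{equation}\label{lowercond}
\log\frac{\kappa}{5T^2}\ge\frac{4(m+1)J^2}{n}\log\frac{15T^2}{\delta}.
\end{equation}
Then there are a problem \eqref{qp} and a rule for the errors such that no method with memory $m$ reaches accuracy $1/2$ with fewer than $T$ products.
\end{proposition}

\begin{proof}
Let $y_i=1+4T^2\sin^2(i\pi/(2T))$ for $0\le i\le T$, and let $\mathcal C_T$ be the Chebyshev polynomial of degree $T$. The polynomial $\mathcal C_T(1-(y-1)/(2T^2))$ takes the value $(-1)^i$ at $y_i$. For these points we therefore have $\Lambda=\mathcal C_T(1+1/(2T^2))\le\cosh1$. Also, $y_T\le5T^2$ and $y_{i+1}-y_i\ge4$. Note that $(\cosh1)^{-2}-\delta>1/4$, and that $\Lambda$ is invariant under scaling. If $J=0$, the claim follows from Lemma~\ref{lem:sim} with groups of one point.

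Let $J\ge1$, and put
\[
h=\lfloor n/2\rfloor,\qquad r=\Bigl\lfloor\frac{n}{2(m+1)J}\Bigr\rfloor,\qquad b=\log\frac{15T^2}{\delta},\qquad\Delta=\frac br .
\]
Block $0$ consists of the indices $i<h$, each in a group of its own. For $1\le j\le J$, block $j$ consists of the indices $2^{j-1}h\le i<2^jh$. It is divided into at most $r$ groups of consecutive indices, with $|G|-1\le2^{j-1}h/r$. Then $\sum_G\min\{|G|,m+1\}\le h+Jr(m+1)\le n$. For $i$ in block $j$ and group $G$, let
\[
u_i=\log y_i+j\Delta,\qquad v_i=\frac\delta2u_i+\Bigl(1-\frac\delta2\Bigr)\frac1{|G|}\sum_{l\in G}u_l .
\]
Thus $v=\Omega u$ for a doubly stochastic matrix $\Omega$. We take $\lambda_i=e^{v_i-v_T}$. Within a block $j\ge1$ the ratios $y_i/y_l$ are at most $4$. Within a group the ratios $\lambda_i/\lambda_l$ are therefore at most $2^\delta\le1+\delta$. Moreover, $v_T-v_0\le\log(5T^2)+J\Delta\le\log\kappa$ by \eqref{lowercond}. By Lemma~\ref{lem:sim}, it suffices to show that $\Lambda\le\cosh1$ for the new points.

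Let $f(\xi)=\log|1-e^\xi|$ and $F_i(u)=\sum_{l\ne i}f(u_i-u_l)$, so that $w_i=e^{-F_i(v)}$. The function $f$ is concave on each side of zero. It satisfies $f(\xi+\Delta)\ge f(\xi)+\Delta$ for $\xi>0$, and $f(\xi-\Delta)\ge f(\xi)$ for $\xi<0$. Block $j\ge1$ is preceded by $2^{j-1}h$ indices. Hence, for every group $G$ and $i\in G$,
\begin{equation}\label{spread}
F_i(u)\ge F_i(\log y)+(|G|-1)b .
\end{equation}
The intervals spanned by different groups are disjoint. Concavity, applied first within each of the other groups and then within $G$, gives
\[
\sum_{l\notin G}f(v_i-v_l)\ge\sum_{l\notin G}f(v_i-u_l)\ge\sum_{i'\in G}\Omega_{ii'}\sum_{l\notin G}f(u_{i'}-u_l).
\]
For distinct $i,l\in G$ we have $f(u_i-u_l)\le\log3$. We also have $2\delta/(5T^2)\le|v_i-v_l|\le\log2$, so that $f(v_i-v_l)\ge\log(\delta/(5T^2))$. Together with \eqref{spread}, this yields
\[
F_i(v)\ge\sum_{i'}\Omega_{ii'}F_{i'}(u)-(|G|-1)b\ge\sum_{i'}\Omega_{ii'}F_{i'}(\log y).
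\]
Since the exponential is convex and $\Omega$ is doubly stochastic, $\sum_ie^{-F_i(v)}\le\sum_ie^{-F_i(\log y)}\le\cosh1$.
\end{proof}

The proof makes no assumption on how the coefficients are chosen. In particular, it holds for every outcome of the random numbers.

\subsection{Relation between memory, error and the number of products}

Let $\mathcal T=\mathcal T(n,m,\kappa,\delta,\varepsilon)$ be the infimum of the worst-case expected number of products, over all methods with memory $m$ that reach accuracy $\varepsilon$ with probability one. The worst case is taken over all problems \eqref{qp} and all choices of errors.

\begin{theorem}\label{thm:main}
There is an absolute constant $C_3$ with the following property. Let $n\ge2$, $\kappa\ge n^3$, $0<\delta\le\kappa^{-C_3}$, $C_3\log\kappa\le m\le n$ and $1/\kappa\le\varepsilon\le1/2$. Then
\[
C_3^{-1}\,n\,e^{\zeta/C_3}\le\mathcal T\le C_3\,n\,e^{C_3\zeta},\qquad\text{where}\quad
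\zeta=\min\Biggl\{\sqrt{\frac{n\log\kappa}{m\log(1/\delta)}},\ \log\kappa\Biggr\}.
\]
\end{theorem}

\begin{proof}
Let $z=n\log\kappa/(m\log(1/\delta))$, so that $z\le n/m$. If $C_3$ is large, the hypotheses force $n$ and $\kappa$ to be large.

\emph{Lower bound.} We apply Proposition~\ref{prop:lower} with $J=\lfloor\zeta/40\rfloor$. We have $2(m+1)J\le4mJ^2\le n$ and $5T^2\le\frac544^J\kappa^{2/3}\le\kappa^{3/4}$. The left-hand side of \eqref{lowercond} is thus at least $\frac14\log\kappa$. The right-hand side is at most $16mJ^2\log(1/\delta)/n\le\frac1{100}\log\kappa$. Hence $\mathcal T\ge T\ge2^Jn/4$.

\emph{Upper bound.} Here $2\log\kappa\le L\le6\log\kappa$. Let $J=\lceil6\sqrt{C_2z}\,\rceil$ and $m'=\lfloor m/2\rfloor\ge m/3$, and let $C_3\ge12C_2$. Then both $C_2L$ and $C_2Ln/(m'J^2)$ are at most $\frac12\log(1/\delta)$. If $J\le L$, Theorem~\ref{thm:upper} applies with $m'$ columns. The memory is at most $m'+C_2L\le m$, and $J=O(1+\zeta)$, which gives the bound.

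If $J>L$, then $\log\kappa=O(\zeta)$, and we use the gradient iteration $x^+=x-(Hx+e)-c$ from $x=0$. It has constant memory and satisfies
\[
\|x^+-x^*\|\le(1-\kappa^{-1}+\delta)\|x-x^*\|+\delta\|x^*\| .
\]
It therefore reaches accuracy $1/\kappa$ after $O(\kappa\log\kappa)\le e^{O(\zeta)}$ products.
\end{proof}

When the logarithms of $\kappa$ and $1/\delta$ are of order $\log n$, the quantity $\zeta$ is of order $\min\{\sqrt{n/m},\log n\}$. This gives two distinct thresholds.

\begin{corollary}\label{cor}
Let $n\to\infty$ under the hypotheses of Theorem~\ref{thm:main}, with $\kappa$ and $1/\delta$ bounded by a fixed power of $n$. Then
\begin{itemize}
\item[(i)] $\mathcal T=O(n)$ if and only if $m/n$ is bounded away from zero, and
\item[(ii)] $\mathcal T=n^{1+o(1)}$ if and only if $m\log^2n/n\to\infty$.
\end{itemize}
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

With exact products, CG and QN are equivalent on \eqref{qp}. With inexact products they are the two ends of a range of methods. Under the hypotheses of Theorem~\ref{thm:main}, the best number of products in this range is now known up to a constant factor and a constant in the exponent. Memory and product accuracy enter only through the quantity $m\log(1/\delta)$.

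For the question of which columns to save, the rule \eqref{update} is optimal in this sense when used within the method of Section~\ref{sec:columns}. It retains a residual only if neither the present columns nor the Krylov subspace of that residual can remove it. It also mixes the residual into an old column, which lets one column serve all scales of the spectrum.

The results have limits. The constants are large, and we make no claim that the method is practical. Linear combinations and inner products are assumed exact, so this is not a complete floating-point analysis. The lower bound uses worst-case errors, and it does not cover methods that use the coordinates of the vectors or introduce random vectors. We have also not determined $\mathcal T$ for $m<C_3\log\kappa$, or the correct constant in the exponent. Finally, it would be of interest to know whether a conventional limited-memory QN method, equipped with a rule such as \eqref{update}, attains the same bound without an explicit chain of levels.

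\begin{thebibliography}{99}\small

\bibitem{Simons26} N.~Amsel et al. Linear systems and eigenvalue problems: open questions from a Simons workshop. arXiv:2602.05394, 2026.

\bibitem{BN89} R.~H. Byrd and J.~Nocedal. A tool for the analysis of quasi-Newton methods with application to unconstrained minimization. \emph{SIAM J. Numer. Anal.} 26 (1989), 727--739.

\bibitem{DEM26} M.~Derezi\'nski, E.~N. Epperly and R.~A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

\bibitem{EGGSV07} W.~Eberly, M.~Giesbrecht, P.~Giorgi, A.~Storjohann and G.~Villard. Faster inversion and other black box matrix computations using efficient block projections. In \emph{Proc. ISSAC}, 2007.

\bibitem{EF21} D.~Ek and A.~Forsgren. Exact linesearch limited-memory quasi-Newton methods for minimizing a quadratic function. \emph{Comput. Optim. Appl.} 79 (2021), 789--816.

\bibitem{Fenwick94} P.~M. Fenwick. A new data structure for cumulative frequency tables. \emph{Software Pract. Exper.} 24 (1994), 327--336.

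\bibitem{FO15} A.~Forsgren and T.~Odland. On the connection between the conjugate gradient method and quasi-Newton methods on quadratic problems. \emph{Comput. Optim. Appl.} 60 (2015), 377--392.

\bibitem{FO18} A.~Forsgren and T.~Odland. On exact linesearch quasi-Newton methods for minimizing a quadratic function. \emph{Comput. Optim. Appl.} 69 (2018), 225--241.

\bibitem{G79} A.~Greenbaum. Comparison of splittings used with the conjugate gradient algorithm. \emph{Numer. Math.} 33 (1979), 181--193.

\bibitem{G89} A.~Greenbaum. Behavior of slightly perturbed Lanczos and conjugate-gradient recurrences. \emph{Linear Algebra Appl.} 113 (1989), 7--63.

\bibitem{HS52} M.~R. Hestenes and E.~Stiefel. Methods of conjugate gradients for solving linear systems. \emph{J. Res. Nat. Bur. Standards} 49 (1952), 409--436.

\bibitem{KLMMS17} M.~Kapralov, Y.~T. Lee, C.~Musco, C.~Musco and A.~Sidford. Single pass spectral sparsification in dynamic streams. \emph{SIAM J. Comput.} 46 (2017), 456--477.

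\bibitem{Kelner26} J.~A. Kelner. Solving linear systems in $\widetilde O(mn\log\frac\kappa\epsilon)$ bit operations. arXiv:2609.38101, 2026.

\bibitem{BSLS22} J.~Kelner, A.~Marsden, V.~Sharan, A.~Sidford, G.~Valiant and H.~Yuan. Big-step-little-step: efficient gradient methods for objectives with multiple scales. In \emph{Proc. COLT}, 2022.

\bibitem{KON98} T.~G. Kolda, D.~P. O'Leary and L.~Nazareth. BFGS with update skipping and varying memory. \emph{SIAM J. Optim.} 8 (1998), 1060--1083.

\bibitem{MSSV22} A.~Marsden, V.~Sharan, A.~Sidford and G.~Valiant. Efficient convex optimization requires superlinear memory. In \emph{Proc. COLT}, 2022. arXiv:2203.15260.

\bibitem{MNS26} M.~Menart, A.~Nikolov and O.~Shamir. Stronger memory-query tradeoffs for convex optimization: the limitations of subquadratic memory. arXiv:2607.24827, 2026.

\bibitem{MMS18} C.~Musco, C.~Musco and A.~Sidford. Stability of the Lanczos method for matrix function approximation. In \emph{Proc. SODA}, 2018. arXiv:1708.07788.

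\bibitem{Nazareth79} L.~Nazareth. A relationship between the BFGS and conjugate gradient algorithms and its implications for new algorithms. \emph{SIAM J. Numer. Anal.} 16 (1979), 794--800.

\bibitem{Nem92} A.~S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8 (1992), 153--175.

\bibitem{NG16} M.~P. Neuenhofen and S.~Gro\ss. Memory-efficient recycling of large Krylov-subspaces for sequences of Hermitian linear systems. arXiv:1604.04052, 2016.

\bibitem{Nocedal80} J.~Nocedal. Updating quasi-Newton matrices with limited storage. \emph{Math. Comp.} 35 (1980), 773--782.

\bibitem{PV21} R.~Peng and S.~Vempala. Solving sparse linear systems faster than matrix multiplication. In \emph{Proc. SODA}, 2021.

\bibitem{Sinha26} M.~Sinha. Finite-precision symmetric Krylov methods: exact rounding examples, block Paige identities, and a variable-block Lanczos model. arXiv:2609.08066, 2026.

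\bibitem{Wilkinson63} J.~H. Wilkinson. \emph{Rounding Errors in Algebraic Processes}. Prentice-Hall, 1963.

\end{thebibliography}
\end{document}
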